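# Lower Bounds for Exact Priority Nearest Neighbor Search in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Density peaks clustering links each point to the nearest point of higher density. Huang, Yu, and Shun formulate this operation as a *priority nearest neighbor* query. Their Fenwick tree stores $O(n\log n)$ points and reduces each query to $O(\log n)$ ordinary nearest neighbor searches. The reduction uses no geometry, so one might hope that far fewer searches suffice in the plane.

In this paper, we rule this out for worst-case Euclidean queries. We let a data structure store arbitrary planar point sets and subdivisions, and we charge one step per nearest neighbor search, point location, or memory access. For coordinates and words of $\Theta(\log^2 n)$ bits, a structure of size $n\log^{O(1)}n$ needs $\Omega(\log n/\log\log n)$ steps. At the same precision, the optimum for size $\beta n$ with $\log^5 n\le\beta\le n$ is $\Theta(\log n/\log\beta)$. For $3\log n$-bit coordinates and words, size $n\log^{O(1)}n$ requires $\Omega(\sqrt{\log n/\log\log n})$ steps. These lower bounds allow randomization, and they hold when the priorities are the actual densities of the points. Under the $\ell_1$ and $\ell_\infty$ distances, $O(1)$ steps suffice with near-linear size.

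We also prove a space bound for uniformly random points whose priority is their $y$-coordinate. A pointer structure that answers every priority $K$-nearest neighbor query in $O(\log^{O(1)}n+K)$ time needs $\Omega(n\log n/\log\log n)$ space.

## 1 Introduction

Density peaks clustering (DPC) [14] groups a point set around the local maxima of its density. It proceeds in three steps:

1. Count the points within distance $d_{\rm cut}$ of each point. This count is the point's density.
2. Link each point to its *dependent point*, the nearest point of higher density.
3. Cut the long links and output the components.

Huang, Yu, and Shun [8] treat Step 2 as a data structure problem. Each point has a priority, and a query asks for the nearest point whose priority exceeds a given threshold. They give two parallel solutions. Their *priority search $k$d-tree* takes linear space and finds the $K$ nearest such points in $O(K\log n)$ average-case work. The analysis assumes, among other things, that the points above the threshold are locally uniform around the query. Their *Fenwick tree* is designed to avoid that assumption. It splits the points above the threshold into $O(\log n)$ stored sets and searches each one, paying a logarithmic factor both in space and in the number of searches.

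We ask whether these two factors are necessary. There are reasons to think that they are not. In the priority search tree of McCreight [10], a priority constraint costs nothing asymptotically. For each fixed threshold, the answers form a single planar Voronoi diagram. Moreover, Iacono and Nekrich [9] have shown that the searches in the different stored sets can share most of their work.

To separate the cost of priorities from the cost of searching, we let an ordinary nearest neighbor search take one step. The data structure may store any point sets, including sets of auxiliary points. It may search them at adaptively chosen locations, and it may also use ordinary memory. Even with this freedom, a Fenwick tree with a suitable fan-out is optimal, provided that coordinates have at least $\log^2 n$ bits and the space overhead is at least the square of the word size. No lower bound for ordinary nearest neighbor search can imply this, since that problem takes one step in our model.

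The proof encodes a butterfly graph using disks tangent to a common line. Lowering the threshold makes new points eligible, and shrinking the disks excludes old ones. Together, these give each point a prescribed lifetime, although the eligible set only grows.

Our contributions are as follows (see also Table 1).

1. For $L$-bit coordinates and $w$-bit words with $w\ge L\ge3\log n$, every structure of size $\beta n$ needs
$$\Omega\left(\min\left\{\frac{\log n}{\log(\beta w)},\ \sqrt{\frac{L}{\log(\beta w)}}\right\}\right)$$
steps for some Euclidean query (Theorem 1). The bound applies to finding the dependent point of a new point, even when its density is supplied. It also extends to insertion-only nearest neighbor search (Corollary 1).
2. Under the $\ell_1$ and $\ell_\infty$ distances, size $O(nL)$ and $O(1)$ steps suffice (Theorem 2). The cost of priorities therefore depends on the metric.
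3. On uniformly random points with the $y$-coordinate as priority, a pointer structure with worst-case query time $O(Q+K)$, where $Q\ge\log n$, needs $\Omega(n\log n/\log Q)$ space (Theorem 3). With linear space, $Q$ must be $n^{\Omega(1)}$.

Our hard queries are not input points. The bounds therefore concern the query problem of [8], and they do not bound the total work of clustering a fixed data set.

| Distance | Result | Coordinate bits | Size | Steps per query |
|---|---|---|---|---|
| $\ell_2$ | Fenwick tree [8] | any | $O(n\log n)$ | $O(\log n)$ |
| $\ell_2$ | Larger fan-out (Section 3.2) | any | $\beta n$ | $O(\log n/\log\beta)$ |
| $\ell_2$ | **Theorem 1** | $L\ge\log^2n$ | $\beta n$ | $\Omega(\log n/\log\beta)$ |
| $\ell_2$ | **Theorem 1** | $L\ge3\log n$ | $\beta n$ | $\Omega(\sqrt{\log n/\log\beta})$ |
| $\ell_1,\ell_\infty$ | **Theorem 2** | any | $O(nL)$ | $O(1)$ |

*Table 1: Worst-case bounds for planar priority nearest neighbor queries when a search costs one step, for $w^2\le\beta\le n$.*

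## 2 Related Work

### 2.1 Priority and insertion-only nearest neighbor search

Sorting by priority turns our problem into nearest neighbor search in a prefix of an insertion sequence. Amagata and Hara [3] use this view for DPC. The Fenwick tree of [8] keeps all versions of the logarithmic method of Bentley and Saxe [5]. Lower bounds for such transformations are known [5, 11], but they restrict the structure to decomposing the set without using its geometry.

The closest upper bound is due to Iacono and Nekrich [9], who answer planar prefix queries in $O(\log n)$ total time with $O(n\log^{1+\varepsilon}n)$ space. Their query still passes through a hierarchy of sets. Bannister et al. [4] study approximate queries in time windows.

Two earlier lower bounds rule out particular strategies. Allen et al. [2] show that an explicit Voronoi diagram can undergo $\Omega(\sqrt n)$ amortized changes per insertion. Chazelle and Liu [7] show that fractional cascading fails for general planar subdivisions when the query must be located in all of them. The structure of [9] avoids both obstacles. We know of no earlier bound on the number of searches that an unrestricted structure needs.

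### 2.2 Data structure lower bounds

Pătraşcu [12] proved a cell-probe lower bound for reachability in butterfly graphs and transferred it to rectangle stabbing and four-dimensional range reporting. Wang and Yin [15] extended it to certificates. We use Pătraşcu's problem and his batches of disjoint paths, together with the idea of counting the cells read by a whole batch [13]. Section 5.1 adapts these ideas to allow searches and errors at the same time. Our main new ingredient is the planar Euclidean encoding in Section 4.

Section 7 uses Chazelle's counting argument for orthogonal range reporting [6]. Our contribution there is the observation that priority queries can imitate rectangles of many aspect ratios.

## 3 Preliminaries

Let $P$ be a set of $n$ distinct points in the plane, where each point $p$ has a priority $\gamma(p)$. Distances are Euclidean except in Section 6. Logarithms are base 2, $[B]=\{0,\dots,B-1\}$, and $n$ is sufficiently large.

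**Definition 1.** Given a query point $q$ and a threshold $\gamma_q$, a point $p\in P$ is ***active*** if $\gamma(p)>\gamma_q$. A ***priority nearest neighbor*** query returns the coordinates of an active point closest to $q$. A ***priority $K$-nearest neighbor*** query returns $K$ closest active points.

**Definition 2.** The ***density*** $\rho(q)$ of a point $q$ is the number of points of $P$ within distance $d_{\rm cut}$ of $q$. The ***dependent point*** of $q$ is its priority nearest neighbor for $\gamma=\rho$ and $\gamma_q=\rho(q)$.

Except in Section 7, coordinates, priorities, and thresholds are *$L$-bit*, meaning that they are integers of absolute value at most $2^L$. The word size satisfies $w\ge\max\{L,\log n\}$.

### 3.1 Model of Computation

A ***map*** is a partition of the plane into labeled regions. Each region is defined by $O(1)$ strict or weak linear inequalities with $O(w)$-bit coefficients. A ***search structure*** consists of memory cells and named maps. We view it as a set of ***records*** of $O(w)$ bits each. A cell's record holds its address and contents. A region's record holds the name of its map, its inequalities, and its label. The ***size*** of the structure is the number of records.

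In one ***step***, the query algorithm does one of two things:

- It gives the address of a cell and receives that cell's record.
- It gives the name of a map and any point of the plane, and receives the record of the region containing the point.

Every request must name an existing cell or map. All other computation, including preprocessing, is free. Without maps, this is the cell-probe model.

The vertical decomposition of the Voronoi diagram of $s$ points is a map of size $O(s)$, with edges and vertices as separate regions. Hence a nearest neighbor search in any stored set of $O(w)$-bit points takes one step. So does a predecessor search or a dictionary lookup.

A *randomized* structure shares random bits between preprocessing and queries. It must answer each query on each input correctly with probability at least $2/3$. Size and step bounds are worst-case.

A record determines which requests it answers, and no two records of a structure answer the same request. Induction on the steps gives the following fact.

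**Replay property.** If a deterministic query receives the set of records $c$ on one input, then it runs identically on every input whose structure contains $c$.

### 3.2 Relevant Techniques

**Fenwick tree with fan-out $b$.** This is a standard variant of the structures in [5, 8]. Sort the points by decreasing priority. For $1\le j\le n$, let $j'$ be $j$ with its lowest nonzero base-$b$ digit set to zero, and store the Voronoi diagram of the points with ranks in $(j',j]$. At most $n/b^\ell$ indices have this digit in position $\ell$, and each stores fewer than $b^{\ell+1}$ points. The size is therefore $O(nb\log n)$.

A query converts its threshold to a rank $j$ and searches the diagrams for $j,j',j'',\dots$, which takes $O(1+\log_b n)$ steps. For $w^2\le\beta\le n$, the choice $b=\lfloor\beta^{1/3}\rfloor$ gives size at most $\beta n$ and $O(\log n/\log\beta)$ steps.

**The butterfly problem.** We use $g\ge1$ disjoint copies of the problem in [12]. Fix integers $B\ge8$ and $h\ge2$, and let $N=B^h$. An ***item*** is a tuple
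$$(k,i,a,b),\qquad 1\le k\le h,\quad i\in[g],\quad a\in[B]^k,\quad b\in[B]^{h-k+1}.$$
We call $k$ its *level*. There are $hgB^{h+1}$ items, and the input is a set $Y$ of items.

A query is a triple $(i,x,\tau)\in[g]\times[B]^h\times[B]^h$. Its ***path*** consists of the $h$ items $(k,i,x_{\le k},\tau_{\le h-k+1})$, where subscripts denote prefixes. The task is to decide whether the path meets $Y$.

We also read $\tau$ as a *time* in $[N]$, with the most significant digit first. The times with prefix $b\in[B]^{h-k+1}$ form an interval $[s_b,e_b)$ of length $B^{k-1}$.

**Relative entropy.** Let $Y$ contain each item independently with probability $p$. For an event $E$, let $p_u=\Pr[u\in Y\mid E]$. Superadditivity of relative entropy for product measures gives $\sum_u{\rm KL}(p_u\|p)\le\ln(1/\Pr[E])$. Also, ${\rm KL}(p'\|p)\ge(p-p')^2/(2p)$ for $p'\le p$. Hence
$$\bigl|\{u:p_u<p/2\}\bigr|\le\frac8p\ln\frac1{\Pr[E]}.\tag{1}$$

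## 4 Tangent Disk-based Encoding of the Butterfly

We now turn each butterfly query into a single dependent point query. An item $(k,i',a,b)$ lies on the path of $(i,x,\tau)$ exactly when
$$(i',a)=(i,x_{\le k}),\qquad \tau<e_b,\qquad s_b\le\tau.$$
A disk will test the first two conditions, and the density threshold will test the third.

### 4.1 Sites and Query Disks

The query disks touch the horizontal axis at the points of a sparse Cantor set, and they shrink slowly as $\tau$ increases. Each item is placed beside one cluster of the Cantor set. The cluster is so narrow that all of its disks lose the item at the same time.

Let $M=N^3$, and let $D_k=M^{2h+2-k}$ for $0\le k\le h$. For $a\in[B]^k$, define
$$X(i,a)=4iD_0+4\sum_{j=1}^k a_jD_j .$$
The query $(i,x,\tau)$ is represented by the point
$$q=(X(i,x),R_\tau),\qquad R_\tau=(2N-\tau)D_1 .$$
Its ***disk*** is the open disk of radius $R_\tau$ centered at $q$. The item $(k,i,a,b)$ is represented by the ***site***
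$$\bigl(X(i,a)+D_k,\ y(k,e_b)\bigr),\qquad y(k,e)=\left\lceil\frac{D_k^2}{(4N-2e+1)D_1}\right\rceil .$$

**Analysis.** Consider a query $(i,x,\tau)$ and the site $(\xi,y)$ of an item $(k,i',a,b)$. Write $X=X(i,x)$ and $e=e_b$, so that $1\le e\le N$. The site lies in the disk if and only if
$$(\xi-X)^2<y(2R_\tau-y).\tag{2}$$

We first estimate the left side. For prefixes of length $k$, the values $X(i',a)$ are distinct multiples of $4D_k$. Furthermore,
$$0\le X-X(i,x_{\le k})\le\frac{4(B-1)D_k}{M-1}\le\frac{4D_k}{N^2}.$$
It follows that
$$\frac{(\xi-X)^2}{D_k^2}\in\begin{cases}[\,1-8N^{-2},\,1\,]&\text{if }(i',a)=(i,x_{\le k}),\\ [\,9,\infty)&\text{otherwise.}\end{cases}\tag{3}$$

We next estimate the right side. Before rounding, $y$ is at least $D_h^2/(4ND_1)=M^3/(4N)\ge N^2$. Rounding therefore increases it by a factor of at most $1+N^{-2}$. Also, $y\le D_1/N$, so $y/(2R_\tau)\le N^{-2}$. Thus
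$$\frac{y(2R_\tau-y)}{D_k^2}\in\bigl[\theta(1-N^{-2}),\ \theta(1+N^{-2})\bigr],\qquad \theta=\frac{4N-2\tau}{4N-2e+1}.\tag{4}$$

We compare (3) and (4) in three cases, using $N\ge64$.

- The prefixes differ. Since $\theta<2$, the ratio in (4) is less than 9, and (2) fails.
- The prefixes agree and $\tau<e$. Then $\theta\ge1+\frac1{4N}$, so the ratio in (4) exceeds 1, and (2) holds.
- The prefixes agree and $\tau\ge e$. Then $\theta\le1-\frac1{4N}$, so the ratio in (4) is at most $1-\frac1{4N}+N^{-2}<1-8N^{-2}$, and (2) fails.

**Lemma 1.** *The site of $(k,i',a,b)$ lies in the disk of $(i,x,\tau)$ if and only if $(i',a)=(i,x_{\le k})$ and $\tau<e_b$.*

### 4.2 Realizing the Priorities as Densities

We would like to give each site the priority $2(N-s_b)$ and each query the threshold $2(N-\tau)-1$. A site is then active exactly when $s_b\le\tau$, and no site ties with a query. In DPC, however, we cannot choose priorities freely. We show that these values depend only on height, which lets us realize them with few extra points.

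For fixed $k$, the height $y(k,e)$ is strictly increasing in $e$. Indeed, the unrounded values are at least $N^2$, and consecutive ones differ by a factor of at least $1+\frac1{2N}$. The heights of level $k$ lie in $[D_k^2/(4ND_1),\,D_k^2/(ND_1)]$. These ranges are disjoint and lie below every $R_\tau$. In particular, distinct items have distinct sites, and we may define
$$f(0)=2N,\qquad f(y(k,e_b))=2(N-s_b),\qquad f(R_\tau)=2(N-\tau)-1 .$$

Suppose that $n\ge2hgB^{h+1}$, and let $\Lambda=4nD_0$. All sites and queries lie in $[0,\Lambda]^2$. Extend $f$ to the integers in $[0,\Lambda]$ by copying its value from the nearest defined height below.

The values of $f$ lie in $[0,2N]$. After height 0, they form $h+1$ monotone runs, one for each level and one for the queries. The total variation $V$ of $f$ therefore satisfies
$$V\le2(h+1)\cdot2N\le6hN<n/2 .$$

Set $d_{\rm cut}=d=4\Lambda^2$. The point set $P(Y)$ has three kinds of points.

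- **Sites.** We include the sites of the items in $Y$.
- **Markers.** For each unit by which $f$ rises from height $z$ to $z+1$, we add a point at height $z+d$. For each unit by which $f$ falls from height $z-1$ to $z$, we add a point at height $z-d$. These $V$ points receive the first coordinates $-1,\dots,-V$.
- **Fillers.** We add the points $(j,0)$ for $1\le j\le n-V-|Y|$. There is at least one, since $|Y|\le n/2$.

**Analysis.** Take an integer point $v\in[0,\Lambda]^2$ at height $y$. Its horizontal distance to any marker is between 1 and $2\Lambda$, and $(2\Lambda)^2+(d-1)^2\le d^2$. A marker at height $z+d$ is therefore within distance $d$ of $v$ exactly when $y>z$. Likewise, a marker at height $z-d$ is within distance $d$ exactly when $y<z$.

Raising $y$ by one thus changes the number of markers counted by $f(y+1)-f(y)$. All $n-V$ sites and fillers are within distance $d$ of $v$. Hence
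$$\rho(v)=f(y)+c_0,$$
where $c_0$ depends on neither $v$ nor $Y$.

It follows that a site is denser than the query $q$ exactly when $s_b\le\tau$. Fillers are always denser than $q$, so $q$ has a dependent point. No filler lies in the query disk, because the disk is open and tangent to the axis. No marker lies in it, because markers are at distance at least $d-\Lambda>R_\tau$ from $q$. By Lemma 1, the active points in the disk are precisely the sites of the items of $Y$ on the path.

Finally, every coordinate has absolute value at most $5\Lambda^2=80n^2B^{12h^2+12h}\le n^2B^{20h^2}$.

**Lemma 2.** *Let $n\ge2hgB^{h+1}$. The set $P(Y)$ has exactly $n$ points. These points and the query points have integer coordinates of absolute value at most $n^2B^{20h^2}$. The path of $(i,x,\tau)$ meets $Y$ if and only if the dependent point of $q$ is at distance less than $R_\tau$ from $q$. None of $q$, $\rho(q)$, $R_\tau$, and $d_{\rm cut}$ depends on $Y$.*

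## 5 Lower Bound on the Number of Searches

### 5.1 The Butterfly Problem with Unit-Cost Searches

We show that maps do not help with the butterfly problem. Let $Y$ contain each item independently with probability $1/h$, and let $r=gN$. Consider a deterministic structure $\mathcal M(Y)$ with at most $B^2r$ records of $W$ bits each, where $B\ge(120hW)^2$. Suppose that it takes at most $h/200$ steps, and that it errs with probability at most $1/1000$ over $Y$ and a uniformly random query. We derive a contradiction by running a batch of $r$ queries with disjoint paths.

**The batch.** A *switch* is a tuple $\sigma=(k,i,a,b)$ with $a\in[B]^{k-1}$ and $b\in[B]^{h-k}$. It owns the $B^2$ items obtained by appending one digit to $a$ and one digit to $b$. For every switch, choose a uniformly random permutation $\pi_\sigma$ of $[B]$, independently of the other switches and of $Y$. Let $F$ consist of the items that append some digit $j$ to $b$ and the digit $\pi_\sigma(j)$ to $a$.

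The batch has one query $(i,x,\tau)$ for each pair $(i,\tau)$. The digits of $x$ are defined in order by
$$x_k=\pi_{(k,\,i,\,x_{\le k-1},\,\tau_{\le h-k})}(\tau_{h-k+1}).$$
We use three properties of the batch.

1. Its paths are disjoint subsets of $F$. Given the level-$k$ item of a path, we recover the remaining digits of $\tau$ by inverting the permutations at levels $k-1,\dots,1$.
2. A uniformly random member of the batch is a uniformly random query, independent of $Y$. This holds because the digits of $x$ come from permutations at different levels.
3. For every set $J$ of items, $\Pr[J\subseteq F]\le(\mathrm e/B)^{|J|}$. A permutation contains $j$ given pairs with probability at most $(B-j)!/B!\le(B!)^{-j/B}\le(\mathrm e/B)^j$, and the switches are independent.

**Analysis.** Let $C$ be the set of all records received by the batch. Then $|C|\le T$, where $T=hr/200$. For a set $c$ of records that occurs in some $\mathcal M(Y)$, define
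$$U(c)=\Bigl\{u:\ \Pr[u\in Y\mid c\subseteq\mathcal M(Y)]<\tfrac1{2h}\Bigr\}.$$
These are the items that $c$ makes unlikely. We show first that $U(C)$ covers little of $F$, and then that this forces many errors.

Call a set $c$ of at most $T$ records *rare* if $\Pr[c\subseteq\mathcal M(Y)]<2^{-3WT}$. There are at most $2^{2WT}$ sets of at most $T$ records. Hence $\mathcal M(Y)$ contains a rare set with probability at most $2^{-WT}\le1/100$.

If $c$ has at most $T$ records and is not rare, then (1) gives
$$|U(c)|\le8h\cdot3WT\le h^2rW .$$
Let $j=\lceil hr/16\rceil$. For such a set $c$, Property 3 gives
$$\Pr\bigl[|F\cap U(c)|\ge j\bigr]\le\binom{|U(c)|}{j}\Bigl(\frac{\mathrm e}{B}\Bigr)^j\le\Bigl(\frac{16\mathrm e^2hW}{B}\Bigr)^j\le B^{-hr/32}.$$

Fix $Y$ such that $\mathcal M(Y)$ contains no rare set. The structure has at most $(\mathrm eB^2r/T)^T\le B^{3T}$ subsets of size at most $T$, and $C$ is one of them. Since $F$ is independent of $Y$, a union bound shows that $|F\cap U(C)|\ge j$ with probability at most $B^{3T-hr/32}\le1/100$. As $|F|=hr$, we conclude that
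$$\mathbb E\,|F\cap U(C)|\le\Bigl(\frac1{16}+\frac2{100}\Bigr)hr<0.083\,hr .\tag{5}$$

For a query $z$ in the batch, let $H_z$ be the number of items of $Y$ on its path. Let $A_z=1$ if the structure reports that the path misses $Y$, and let $A_z=0$ otherwise.

Fix the permutations and a value $c$ that $C$ can then take. By the replay property, the event $C=c$ is exactly the event $c\subseteq\mathcal M(Y)$, and every $A_z$ is constant on this event. Given the event, each item outside $U(c)$ belongs to $Y$ with probability at least $1/(2h)$. By Property 1,
$$\mathbb E\Bigl[\sum_zA_zH_z\Bigm|F,\ C=c\Bigr]\ge\frac1{2h}\Bigl(h\sum_zA_z-|F\cap U(c)|\Bigr).\tag{6}$$

Now let $z$ be a uniformly random member of the batch. Its path misses $Y$ with probability $(1-1/h)^h\ge1/4$, so Property 2 gives $\mathbb E A_z\ge0.249$. Averaging (6) and applying (5), we get
$$\mathbb E[A_zH_z]\ge\tfrac12(0.249-0.083)=0.083 .$$
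On the other hand, $A_zH_z$ is nonzero only when the structure errs, and $\mathbb E H_z^2\le2$. The Cauchy–Schwarz inequality gives $\mathbb E[A_zH_z]\le\sqrt{2/1000}<0.045$, a contradiction.

**Lemma 3.** *Let $B\ge(120hW)^2$. Suppose that a deterministic search structure for the butterfly problem has at most $B^2gN$ records of $W$ bits, and errs with probability at most $1/1000$ under the distribution above. Then it takes more than $h/200$ steps on some input and query.*

### 5.2 Priority Nearest Neighbor Queries

We now combine the two parts. Take a randomized structure for dependent point queries with size at most $\beta n$ and at most $t$ steps, where $\beta\ge1$ and $L\ge3\log n$. Set
$$B=\lceil\beta w\rceil^5,\qquad h=\left\lfloor\min\left\{\frac{\log n}{3\log B},\sqrt{\frac{L}{60\log B}}\right\}\right\rfloor .$$

**Analysis.** If $h<2$, the desired bound is a constant. It holds because the answer depends on the input, so $t\ge1$.

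Otherwise, $2hB^{h+1}\le B^{3h}\le n$, and so $g=\lfloor n/(2hB^{h+1})\rfloor$ is at least 1. The coordinates in Lemma 2 are $L$-bit, since
$$2\log n+20h^2\log B\le 2L/3+L/3=L .$$
By that lemma, the structure for $P(Y)$ solves the butterfly problem in $t$ steps with error at most $1/3$.

A majority vote over $O(1)$ independent copies lowers the error to $1/1000$. By averaging, we can fix the random bits so that the error is at most $1/1000$ under the distribution of Section 5.1. The resulting deterministic structure takes $O(t)$ steps and has $O(\beta n)$ records of $W=O(w)$ bits.

It remains to check the conditions of Lemma 3. We have $h\le w$, and $w$ grows with $n$. Thus $B\ge w^5\ge(120hW)^2$. Also, $gN\ge n/(4hB)$, so $B^2gN\ge\beta nw^4/4$, which exceeds the number of records. Lemma 3 gives $t=\Omega(h)$.

If $L\ge\log^2n$, then $\sqrt{L/\log(\beta w)}\ge\log n/\log(\beta w)$. If also $w^2\le\beta\le n$, the resulting lower bound matches the upper bound of Section 3.2.

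**Theorem 1.** *Let $w\ge L\ge3\log n$ and $\beta\ge1$. Every randomized search structure of size at most $\beta n$ for Euclidean priority nearest neighbor queries on $n$ planar points with $L$-bit coordinates needs*
$$\Omega\left(\min\left\{\frac{\log n}{\log(\beta w)},\ \sqrt{\frac{L}{\log(\beta w)}}\right\}\right)$$
*steps in the worst case. This holds even if the priorities are the densities for a suitable $d_{\rm cut}$ and each query supplies $\gamma_q=\rho(q)$. For $L\ge\log^2n$ and $w^2\le\beta\le n$, the optimal number of steps is $\Theta(\log n/\log\beta)$.*

### 5.3 Insertion-Only Structures

The incremental and incomplete $k$d-trees of [3, 8] insert the points in order of density and query only the current set. We show that this interface is subject to the same bound. An insertion may write cells and build immutable maps with fresh names. Its cost is the number of records that it writes.

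**Analysis.** Suppose that $n$ insertions cost at most $\beta n$ in total, including any initialization. Insert $P$ in decreasing order of priority, and keep every map that is built. As in the persistence argument of [12], also keep the history of every cell. Each value occupies its address for an interval of time, so the histories form one map of size $O(\beta n)$ in the (address, time) plane.

A priority query converts its threshold to a time in one step. It then simulates the nearest neighbor query at that time, replacing each cell read by one search in the history map. This is a static structure of size $O(\beta n)$, and Theorem 1 applies.

**Corollary 1.** *Let $w\ge L\ge3\log n$. Every insertion-only search structure for planar Euclidean nearest neighbors with amortized insertion cost $\beta\ge1$ obeys the lower bound of Theorem 1, even if the insertions are known in advance.*

## 6 A Constant Number of Searches for $\ell_1$ and $\ell_\infty$

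Theorem 1 depends on the shape of the Euclidean disk. We give an $O(1)$-step structure for $\ell_\infty$ using standard quadtree and persistence techniques. The substitution $(x,y)\mapsto(x+y,x-y)$ then handles $\ell_1$. We shift the coordinates into a dyadic grid with $O(L)$ levels.

**Finding the scale.** For a dyadic square $\sigma$, let $m(\sigma)$ be the largest priority in the $3\times3$ block of equal squares centered at $\sigma$, or $-\infty$ if the block is empty. Only $O(nL)$ of these values are finite. They do not decrease from a square to its parent.

Number the grid points in Z-order, so that each $\sigma$ becomes an interval $I(\sigma)$. For each child $\sigma'$ of $\sigma$, give the label $\sigma$ to the rectangle $I(\sigma')\times[m(\sigma'),m(\sigma))$. For each unit square $\sigma$, give the label $\sigma$ to $I(\sigma)\times(-\infty,m(\sigma))$. The nonempty rectangles, together with $O(1)$ outer regions, form a map of size $O(nL)$.

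One search in this map finds the smallest $\sigma\ni q$ with $m(\sigma)>\gamma_q$, or shows that no point is active. Let $s$ be the side length of $\sigma$. Some active point is within distance $2s$ of $q$. If $s\ge2$, none is within distance $s/2$.

**Searching one square.** It suffices to search the $O(1)$ dyadic squares of side $\max\{1,s/4\}$ within distance $2s$ of $q$. A dictionary tells us which of them contain input points. For each such square there are signs $\epsilon_1,\epsilon_2$, determined by the square and $q$, such that all of its active points $p$ satisfy
$$\|p-q\|_\infty=\max\{\epsilon_1(p_1-q_1),\ \epsilon_2(p_2-q_2)\}.$$
This is immediate for a unit square, which has one grid point. In a larger square, a coordinate difference that changes sign has absolute value below $s/4$. It cannot attain the maximum for an active point, so either sign works.

We must therefore minimize $\varphi_p(\theta)=\max\{\epsilon_1p_1-\theta,\ \epsilon_2p_2\}$ over the active points of the square, at $\theta=\epsilon_1q_1-\epsilon_2q_2$. The difference of any two functions $\varphi_p$ is monotone in $\theta$.

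Insert the points of the square by decreasing priority, and maintain a partition of the $\theta$-axis into intervals, each labeled with a minimizer. By monotonicity, a new point beats all earlier points on a single interval, possibly empty. Its insertion creates at most three intervals: its own and two remainders. Each interval is valid for a range of thresholds, so we obtain a map of linear size in the $(\theta,\gamma_q)$ plane.

We store this map for every nonempty square and all four sign choices. Each point belongs to $O(L)$ squares, and a query searches $O(1)$ maps.

**Theorem 2.** *Planar priority nearest neighbor queries under $\ell_1$ or $\ell_\infty$ with $L$-bit coordinates have a deterministic search structure of size $O(nL)$ that takes $O(1)$ steps.*

## 7 Space Lower Bound on Uniform Points

We turn to the space overhead, in the pointer model of [6]. A ***pointer structure*** is a rooted directed graph of out-degree at most two, in which each node holds at most one input point. The graph may depend arbitrarily on $P$. A query starts at the root and follows edges out of nodes it has already visited. For each point that it reports, it must visit a node holding that point.

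Without priorities, planar $K$-nearest neighbor queries can be answered in $O(\log n+K)$ time with linear space [1]. With priorities, we show that pointer structures cannot achieve this even on uniform data.

Let $P$ consist of $n$ independent uniform points in the unit square, with priority equal to the $y$-coordinate. Suppose that every priority $K$-nearest neighbor query visits at most $a(Q+K)$ nodes, where $a\ge1$ is a constant and $Q\ge\log n$. Every point must be stored, so we may assume that $Q\le\sqrt n$.

**The queries.** Let $K=\lceil Q\rceil$. Choose powers of two $A\in[32K/n,64K/n)$ and $\Delta\in[K^5,2K^5)$. Let $u_1$ be the largest power of two that is at most $A^{1/3}$. Set $u_{j+1}=u_j/\Delta$, and keep the widths $u_1,\dots,u_J$ that are at least $\sqrt{2A}$. Then $J=\Omega(\log n/\log Q)$ and $J\le\log n\le K$.

For each level $j$, tile the upper half of the square with $1/(2A)$ rectangles of width $u_j$ and area $A$. Each rectangle is at most half as high as it is wide. For each one, take the circle through its two bottom corners and the midpoint of its top side. Its radius is
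$$\frac{u_j^3}{8A}+\frac{A}{2u_j}<\frac12,$$
so its center lies in the unit square. We query this center, with the $y$-coordinate of the bottom side as the threshold.

The active part of the disk is a circular cap. It lies inside the rectangle and contains a triangle of area $A/2$.

**Analysis.** Each cap contains at least $16K$ points in expectation. By a Chernoff bound, it contains fewer than $K$ with probability at most $\mathrm e^{-2K}\le n^{-2}$. There are at most $n$ caps. Hence, with probability at least $1-1/n$, every query reports $K$ points of its own rectangle.

Call a point *bad* if there is another point that shares a rectangle with it at two different levels. Call it *good* otherwise. Rectangles of different levels intersect in area at most $A/\Delta$, so the expected number of bad points is at most
$$n^2J^2A/\Delta\le64n/K^2 .$$
By Markov's inequality, there are at most $n/K$ bad points with probability at least $1-64/K$. We fix a set $P$ for which both events hold and no point lies on a rectangle boundary.

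A query visits a tree of at most $2aK$ nodes, whose Euler tour has length less than $4aK$. Suppose that the query reports $K'$ good points, and mark one occurrence of each on the tour. Fewer than $K/4$ gaps between consecutive marks are longer than $16a$. Thus at least $K'-1-K/4$ consecutive pairs have a gap of at most $16a$. We call these pairs *close*.

The rectangles of one level are disjoint, so the number of close pairs from that level is at least
$$\frac1{2A}\cdot\frac K2-\frac nK\ \ge\ \frac n{256}-\frac nK\ \ge\ \frac n{512}.$$
No pair of good points is reported by two of our queries. There are therefore at least $Jn/512$ distinct close pairs.

Both points of a close pair can be reached within $16a$ edges from the shallowest node on their part of the tour. A node reaches fewer than $2^{16a+1}$ nodes within that many edges, so it accounts for at most $2^{32a+2}$ pairs. The graph thus has $\Omega(Jn)$ nodes.

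**Theorem 3.** *Fix a constant $a\ge1$, and let $Q\ge\log n$. Draw $n$ independent uniform points in the unit square, with priority equal to the $y$-coordinate. With probability $1-O(1/\log n)$, the following holds. Every pointer structure that answers all priority $K$-nearest neighbor queries in the square by visiting at most $a(Q+K)$ nodes has $\Omega(n\log n/\log Q)$ nodes.*

This is consistent with the $O(K\log n)$ average-case bound of [8]. Theorem 3 allows only constant time per reported point. Its queries also lie outside the support of the active points, where the local uniformity assumption fails.

## 8 Conclusion

We studied the two logarithmic overheads of the Fenwick tree of Huang, Yu, and Shun. For $\Theta(\log^2n)$-bit coordinates and words, no structure of size $n\log^{O(1)}n$ can improve its worst-case number of searches and memory accesses by more than a factor of $O(\log\log n)$. Raising the fan-out achieves this factor. Pointer structures with query time $O(\log^{O(1)}n+K)$ can save at most the same factor in space, even on uniform points.

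For $\Theta(\log n)$-bit coordinates (at least $3\log n$ bits) and words, we have not determined the optimal number of steps. It lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n/\log\log n)$, and closing this gap remains open.
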